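\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\title{A Short Proof of a Corrected Bounded-Memory Criterion\\
for Duplicate Preserving Queries with Application Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous query is bounded-memory computable if a fixed number of stored values and counters suffices to answer it on streams of any length.
Schiff and \"Oz\c{c}ep (2020) state that five conditions characterize this property for duplicate preserving select-project-join queries over timestamped streams, given in their modified LTO form.
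We show that the conditions are not necessary, so the equivalence cannot be proved as stated.
We give a short proof that they are sufficient, with static relations and finite streams included.
It comes from a weaker criterion that makes no reference to trees.
For satisfiable queries in which no infinite stream is bounded in time, this criterion is also necessary, provided that evaluation is deterministic, memory units have logarithmic size, and static relations may have any content.
The proof consists of one exchange lemma, one update rule for counters, and one triangular matrix.
\end{abstract}

\section{Introduction}
A stream engine sees an input that never ends, and it can keep only a summary of it.
Before a query is registered, one would therefore like to know whether a summary of fixed size is enough.
Arasu and colleagues \cite{arasu} answered this question for select-project-join (SPJ) queries.
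Timestamps change the answer, because a tuple that can only be joined with earlier tuples may be forgotten at once.

The main theorem of Schiff and \"Oz\c{c}ep \cite[Theorem~1]{schiff} addresses this setting for duplicate preserving queries.
It asserts that a preprocessed query is bounded-memory computable (bm-computable) iff it meets five conditions, C1 to C5.
These require the time predicates to form a forest, restrict where in the forest joins and projections occur, and require certain attributes to be bounded.

The ``only if'' half of this theorem is false.
We give two equivalent queries of which just one meets the conditions, and a query that is not a forest but needs only three counters.
We therefore prove the ``if'' half at full strength and replace the other half by a correct converse, under the conventions of the next three sections.

The correction is also what makes the proof simple.
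The argument in \cite{schiff} passes counters along the trees and treats the possible positions of a join or a projection one by one.
We count \emph{combinations} of tuples, grouped by the outcomes of comparisons.
One update rule then serves all time predicates and all positions of joins, and one family of inputs gives the lower bound.
No result from the literature is used.

\section{Preliminaries}
We work with the queries of \cite{schiff}.
A static relation is a finite bag of integer tuples.
A tuple of a stream has one timestamp and any number of integer attributes.

\begin{definition}
A \emph{query} $Q$ is an expression
\[
\dot\pi_L\Bigl(\bigtimes_{i=1}^m\{\langle a_i\rangle\}\times
\sigma_P\Bigl(\bigtimes_{i=1}^k R_i\times\bigtimes_{i=1}^l S_i\times\bigtimes_{i=1}^p F_i\Bigr)\Bigr)
\]
with static relations $R_i$, distinct infinite streams $S_i$, and distinct finite streams $F_i$.
The projection $\dot\pi$ preserves duplicates.
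The list $L$ consists of the constants $a_i$ and of integer attributes.
Each atom of the selection $P$ compares an attribute with an attribute or a constant by $<$, $=$, $>$, or $\neq$.
Integers are never compared with timestamps.
\end{definition}

The $a_i$ are merely copied into each result, so the proofs ignore them.
Different occurrences of a static relation have different attributes.
An \emph{element} is an attribute of $Q$ or a constant of $P$.
A \emph{solution} gives every attribute a value from its domain such that $P$ holds.
The closure $P^+$ consists of the atoms between elements that hold in all solutions.
An \emph{inequality} is an atom with $<$ or $>$.
A \emph{join} is an atom of $P^+$ between integer attributes of two different infinite streams.

\begin{definition}[cf.\ \cite{arasu,schiff}]
An integer attribute $A$ is \emph{upper-bounded} if $P^+$ contains $A<e$ or $A=e$, where $e$ is a constant or an attribute of a static relation.
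\emph{Lower-bounded} is symmetric, and \emph{bounded} means both.
In particular, static attributes are bounded.

An inequality $e_1<e_2$ of $P^+$ is \emph{redundant} if $P^+$ contains $e_1<e<e_2$ for an element $e$, or contains $e_1=z<e_2$ or $e_1<z=e_2$ for a constant $z$.
\end{definition}

\section{Execution Model}
Timestamps are natural numbers.
As in \cite{schiff}, the streams arrive synchronized and in timestamp order, and each delivers at most a fixed number of tuples per time step, possibly none.
Each finite stream has a last admissible timestamp, known in advance.
The tuples of a time step are cached until a marker ends the step.
At that point the output is extended so that it equals the result of $Q$ on everything received.
Algorithms are deterministic and cannot read their output.

The synopses of \cite{schiff} hold counters, so a unit of memory must be able to hold a value or a counter.
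A lower bound also needs a limit on the size of a unit, as otherwise one integer could encode the whole input.
We make this explicit.

\begin{definition}\label{def:bm}
A \emph{unit} has $O(\log n)$ bits, where $n\geq 2$ bounds the number of tuples read so far and the absolute values in them.
A query is \emph{bm-computable} if, for every content of the static relations, there are a constant $M$ and an algorithm that evaluates the query on all input streams within $M$ units.
\end{definition}

\section{Preprocessing of Queries}
The preprocessing in \cite{schiff} yields queries of the following form, where LTO stands for locally totally ordered.

\begin{definition}\label{def:lto}
A query is a \emph{modified LTO query} if:
\begin{enumerate}[M1:]
\item $P$ has no $\neq$ between two infinite streams.
\item $P^+$ does not equate the timestamps of two infinite streams.
\item For no timestamp $I$ of an infinite stream does $P^+$ contain $I<e$ or $I=e$, where $e$ is a constant or the timestamp of a finite stream.
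\item For each infinite stream, $P^+$ relates any two of its integer attributes and the integer constants by $<$, $=$, or $>$.
\end{enumerate}
\end{definition}

In \cite{schiff}, a stream with an upper-bounded timestamp is declared finite.
In M3 we take this to include a bound by a finite stream, since such a bound also makes all late tuples irrelevant.
Only our lower bound depends on this reading.

To state C1 to C5, draw an edge from one stream to another if $P^+$ makes the timestamp of the first greater, and delete the edges implied by transitivity.
The \emph{depth} of a stream in a tree is its distance from the root.
Call a stream the \emph{sole root} if it is the root of a tree containing all infinite streams.
Theorem~1 of \cite{schiff} claims that a modified LTO query with $l>1$ is bm-computable iff its infinite streams satisfy the following.
\begin{enumerate}[C1:]
\item Their components are rooted trees. In particular, no stream has two parents.
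\item Each join links a parent and a child, two siblings, or two roots.
\item Projected attributes have depth at most one, and are bounded outside the sole root.
\item Attributes in equality joins are bounded outside the sole root, and those equated with the sole root have depth one.
\item Attributes in non-redundant inequality joins are bounded outside the sole root.
\end{enumerate}

Our criterion uses the following notions instead.

\begin{definition}
An infinite stream is \emph{last} if $P^+$ makes its timestamp greater than that of every other infinite stream.

An integer attribute of an infinite stream is \emph{high} (\emph{low}) if it is not upper-bounded (not lower-bounded) and $P^+$ does not equate it with an attribute of a finite stream.
It is \emph{critical} if
\begin{enumerate}[(i)]
\item it takes part in an equality join or a non-redundant inequality join whose sides are both high or both low, or
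\item it is high or low and occurs in $L$.
\end{enumerate}
\end{definition}

\section{Example Queries}
Two examples show that C1 to C5 are not necessary.
Both use satisfiable modified LTO queries over infinite streams $S(I)$, $T(J)$, and $U(A,K)$, where $A$ is an integer attribute and $I,J,K$ are timestamps.

\begin{example}
Let $P=\{I>J,\ J>K,\ A=0\}$ and
\begin{align*}
Q_1&=\dot\pi_A\bigl(\sigma_P(S\times T\times U)\bigr),\\
Q_2&=\dot\pi_1\bigl(\{\langle 0\rangle\}\times\sigma_P(S\times T\times U)\bigr).
\end{align*}
Both queries output one $0$ for each triple that satisfies $P$.
Query $Q_2$ meets C1 to C5, as its graph is a path and it has neither joins nor projected stream attributes.
Query $Q_1$ violates C3, as $U$ has depth two.
So the claimed equivalence fails however memory is measured.
\end{example}

\begin{example}\label{ex:two}
In $Q_2$, replace the selection by $\{I>K,\ J>K,\ A=0\}$.
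Now $U$ has two parents and C1 fails.
Discard the tuples of $U$ with $A\neq0$.
Let $c_U$ count the past tuples of $U$.
Let $c_{SU}$ and $c_{TU}$ count the past pairs with $I>K$ and with $J>K$.
When a time step brings $s$, $t$, and $u$ tuples of $S$, $T$, and $U$, write
\[
s\,c_{TU}+t\,c_{SU}+s\,t\,c_U
\]
zeros.
The terms count the results in which only the tuple of $S$, only that of $T$, or both are new.
Then add $s\,c_U$ to $c_{SU}$, add $t\,c_U$ to $c_{TU}$, and finally add $u$ to $c_U$.
Thus three counters summarize the past.

The appendix of \cite{schiff} rules out this shape on the ground that one must know, for each tuple of $T$, how many tuples of $U$ preceded it.
Only the sum $c_{TU}$ of these numbers is needed.
\end{example}

\section{Duplicate Preserving Queries}
We now state the corrected criterion, with bm-computability as in Definition~\ref{def:bm}.
The proofs are in the appendix.

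\begin{theorem}\label{thm:main}
Let $Q$ be a query with $k,p\geq0$ and $l\geq1$ that has a satisfiable selection and satisfies M1 to M3.
Then $Q$ is bm-computable iff
\begin{itemize}
\item[$(*)$] every infinite stream with a critical attribute is last.
\end{itemize}
The ``if'' direction needs neither M2 nor M3.
If $(*)$ fails, then for some content of the static relations every algorithm needs $\Omega(N)$ bits on inputs of $O(N)$ tuples with values of magnitude $O(N)$.
\end{theorem}

The condition has a simple reason.
A tuple of a last stream produces all its results on arrival.
A tuple without critical attributes matters only through boundedly many comparisons, so it is enough to count such tuples, as in Example~\ref{ex:two}.
A critical attribute of any other stream lets future tuples find out which of its values have occurred.

\begin{corollary}\label{cor}
Let $Q$ be a modified LTO query with $l>1$.
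\begin{enumerate}[(a)]
\item For all $k,p\geq0$, if C1 to C5 hold, then $Q$ is bm-computable.
\item If $k=p=0$ and $P$ is satisfiable, then $Q$ is bm-computable iff
\begin{itemize}
\item[$(**)$] in each infinite stream that is not last, every attribute that occurs in $L$, in an equality join, or in a non-redundant inequality join is bounded.
\end{itemize}
\end{enumerate}
\end{corollary}

Part (a) is the whole ``if'' half of \cite[Theorem~1]{schiff}.
Part (b) says that, over infinite streams alone, the boundedness requirements of C3 to C5 are the right ones, while those on trees and depths can be dropped.
The restriction in (b) is needed.
The selection $S.A<T.B=R.D$ with an empty project list satisfies $(*)$ but not $(**)$, whether $R$ is a static relation or a finite stream.

\section{Related Work}
The closest work is that of Schiff and \"Oz\c{c}ep \cite{schiff}.
The query class, the execution model, the separation of past from current tuples, and the insight that a sole root need not be stored are theirs.
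We know of no other proof or earlier correction of their theorem.

Arasu and colleagues \cite{arasu} introduced bounded attributes, redundancy, and LTO queries.
They summarize a stream by grouping its tuples according to their position among the constants and keeping counts, and they prove linear lower bounds.
Our exchange lemma adapts this grouping.
Without time predicates no stream is last, and Corollary~\ref{cor}(b) takes the form of their criterion for duplicate preserving queries.

Our update rule is a variant of the classical recurrence for counting scattered subwords, which underlies Parikh matrices \cite{mateescu}.
On streams, such counts are used by Qi and colleagues \cite{qi} to aggregate sequence patterns, and by Lyons and Oberhauser \cite{lyons} to sketch the order of events.
Separating memory states by an invertible matrix is standard in communication complexity \cite{kushilevitz}.

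\section{Conclusion and Future Work}
Under the assumptions of Theorem~\ref{thm:main}, the time predicates affect bm-computability only by deciding which stream, if any, is last.
Conditions C1 to C5 remain a sound test, but they reject queries that need only a few counters.

Our synopsis is chosen for a short proof and can be much larger than the one of \cite{schiff} where both apply.
It would be useful to determine the least number of counters for a given query.
We have not examined the separate sufficient criterion for duplicate eliminating queries in \cite[Theorem~2]{schiff}.

\section{Appendix: Proofs}
Throughout, $\tau$ is a fixed natural number that is at least every timestamp constant of $P$ and the last timestamp of every finite stream.
When $P$ is satisfiable, the relation $<$ of $P^+$ is a strict partial order on the finitely many elements.

\section{Proof of Theorem~\ref{thm:main}}

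\subsection{Sufficiency}
Assume M1 and $(*)$.
Let $w\geq0$ bound the absolute values of the integers in $P$ and in the static relations.
Let $V$ consist of $-w,\dots,w$ and all integers delivered by the finite streams.
This set has bounded size and is known after time $\tau$.

\begin{lemma}[Exchange]\label{lem:exchange}
Take a solution whose static and finite-stream tuples come from the input, and an infinite stream $S$ without critical attributes.
Replace the integer values of $S$ by values that compare in the same way with one another and with all members of $V$.
The result is a solution with the same projection on $L$.
\end{lemma}

\begin{proof}
Values in $V$ do not change.
An integer element with a value outside $V$ is an attribute of an infinite stream.
It is high if the value is positive and low if the value is negative.
Hence the projected attributes of $S$, being non-critical, have values in $V$.

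Every inequality of $P$ follows from a chain of inequalities of $P^+$ with no element strictly between their sides.
So it suffices to preserve these inequalities and the atoms of $P$ with $=$ or $\neq$.
Only an atom between an integer attribute $A$ of $S$ and an element $e$ outside $S$ is in doubt.
It is preserved if one of the two values is in $V$.
It is also preserved if they have opposite signs, since $0\in V$.
Otherwise $e$ belongs to another infinite stream, and $A$ and $e$ are both high or both low.
By M1, the atom is an equality or an inequality.
An inequality is non-redundant here, since nothing lies between its sides and neither side equals a constant.
So $A$ is critical, a contradiction.
\end{proof}

\paragraph{The synopsis.}
A \emph{combination} picks one received tuple from each of some infinite streams, possibly none, where copies of a tuple count as different.
It is \emph{full} if it covers all infinite streams.
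For a full combination $u$, let $Q(u)$ be the result of $Q$ on $u$, the static relations, and the finite streams.
Two combinations are \emph{similar} if they cover the same streams and agree on how
\begin{enumerate}[(i)]
\item each integer value compares with the other integers of its tuple and with the members of $V$, and
\item each timestamp compares with the other timestamps and with $0,\dots,\tau$.
\end{enumerate}
The number of similarity classes is bounded.
For each class that has occurred, the synopsis holds a pair $(u,c)$ of a representative and the number of combinations in the class.
After $n$ tuples we have $c\leq(n+1)^l$, so the synopsis fits into boundedly many units.

\paragraph{The algorithm.}
Up to time $\tau$, only boundedly many tuples arrive.
Store them all and evaluate $Q$ directly.
Then build the synopsis from them, and keep the finite streams.
At each later marker, consider every pair $(u,c)$ of the old synopsis and every non-empty combination $v$ of cached tuples from streams not covered by $u$:
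\begin{enumerate}
\item Add $c$ to the counter of the class of $uv$. If the class is new, store $(uv,c)$.
\item If $uv$ is full, write $c$ copies of $Q(uv)$.
\end{enumerate}
The updates are made in a copy, which replaces the old synopsis at the end of the step.

\paragraph{Correctness.}
Each new combination splits uniquely as $u'v$, with $u'$ old and $v$ non-empty and cached.
Let $u$ be the representative of $u'$.
Then $u'v$ and $uv$ are similar, since the current timestamp exceeds all old ones.
So the counters stay correct.

It remains to show $Q(u'v)=Q(uv)$ when these combinations are full.
If $u$ covers a last stream, both results are empty, because $v$ contains a later tuple of another stream.
Otherwise, by $(*)$, no stream covered by $u$ has a critical attribute.
Fix a choice of static and finite-stream tuples that completes $uv$ to a solution.
By (ii), we may replace the timestamps of $u$ by those of $u'$.
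By Lemma~\ref{lem:exchange}, we may then replace the integers, one stream at a time.
So the same choice completes $u'v$ to a solution with the same projection.
By symmetry, the two bags are equal. \qed

\subsection{Necessity}
Let $A$ be a critical attribute of a stream $S$ that is not last.
Write $[A]$ for the class of $A$ under the equalities of $P^+$.
In the \emph{join case}, $A$ is critical through a join with some $B$, and we put $Z=[A]\cup[B]$.
Otherwise we are in the \emph{projection case}: $A$ occurs in $L$, and $Z=[A]$ lies within $S$.
Negating all integers exchanges high and low, so we may assume that $Z$ consists of high attributes.

\paragraph{Order of the streams.}
Extend the order of the timestamps in $P^+$ to a linear order of the infinite streams, earliest first.
In the projection case, do this so that some stream follows $S$, which is possible because $S$ is not last.
In the join case, rename so that $S$ is the first stream meeting $Z$, with $A\in Z$ in $S$ and $B\in Z$ in a later stream.
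Then $P^+$ still contains $A=B$, $A<B$, or $A>B$.
In both cases, no stream before $S$ meets $Z$, and some stream follows $S$.

\paragraph{A family of solutions.}
Fix a solution $\nu$, and let $h$ exceed its integer values and the integer constants of $P$.
Let $H$ be the set of integer attributes that are not upper-bounded.
List its equality classes as $H_1,\dots,H_r$, in an order that extends $<$ and keeps the classes of $Z$ consecutive.
If $Z$ has two classes, nothing lies between them by non-redundancy.
We can then list first the other classes below the upper one, next $Z$, and then the rest.

Keep $\nu$ outside $H$, and give the classes $H_j$ any values above $h$ that increase strictly with $j$.
This is again a solution.
Atoms within $H$ hold by construction, since $\neq$ can only link different classes.
An atom between $D\in H$ and $e\notin H$ must be $D>e$ or $D\neq e$, as $D$ is not upper-bounded, and both are true.

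For $x\in\{1,\dots,N\}$, let $\nu_x$ be the solution that gives $H_j$ the value
\[
\begin{cases}
h+j & \text{if $H_j$ precedes $Z$},\\
h+j+x & \text{if $H_j\subseteq Z$},\\
h+j+N & \text{if $H_j$ follows $Z$}.
\end{cases}
\]
These $N$ solutions differ only on $Z$.

\paragraph{The inputs.}
Fill the static relations with their tuples under $\nu$, which do not depend on $N$.
For $X\subseteq\{1,\dots,N\}$ and $y\in\{1,\dots,N\}$, form the following input.
Each finite stream delivers its tuple under $\nu_y$.
After time $\tau$, the infinite streams take turns in the chosen order.
Stream $S$ takes $N$ time steps.
In the $x$-th of them it delivers a tuple $s_x$ with its integer values under $\nu_x$ if $x\in X$, and nothing otherwise.
Every other stream takes one step and delivers one tuple, with its integer values under $\nu_y$.

Every choice of these tuples satisfies the time atoms of $P$.
Those between infinite streams hold by M2 and the chosen order.
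Those between an infinite stream and a constant or finite stream hold by M3.
The others hold because they hold in $\nu$.

\paragraph{The matrix.}
Let $o_y$ be the projection of $\nu_y$ on $L$.
Let $\mu(x,y)$ be the number of copies of $o_y$ that $s_x$ produces with the tuples of the other streams and the static relations.
Then $\mu(y,y)\geq1$.
In the projection case, and if $P^+$ contains $A=B$, we have $\mu(x,y)=0$ for $x\neq y$.
If $P^+$ contains $A<B$, with $A\in H_j$, then a result requires $h+j+x<h+j+1+y$, that is, $x\leq y$.
Likewise, $A>B$ requires $x\geq y$.
So the matrix $\mu$ is triangular with a non-zero diagonal, and hence invertible.

Consider the memory state, including the cache, at the end of the turn of $S$.
It depends on $X$ but not on $y$, since no finite stream and no stream before $S$ meets $Z$.
Nothing has been written yet, because a later stream is still empty.
The remaining input depends only on $y$.
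So the state determines, for every $y$, the number
\[
\sum_{x\in X}\mu(x,y)
\]
of copies of $o_y$ that will be written.
As $\mu$ is invertible, the state determines $X$.
There are thus $2^N$ different states, and one of them needs at least $N$ bits.
The input has $N+O(1)$ tuples with values of magnitude $O(N)$, so $M$ units provide only $O(\log N)$ bits.
Hence $Q$ is not bm-computable. \qed

\section{Proof of Corollary~\ref{cor}}
Critical attributes are unbounded, so $(**)$ implies $(*)$ for all $k$ and $p$.

(a) If $P$ is unsatisfiable, the output is empty.
Otherwise, an infinite stream that is the sole root is last.
So C3 to C5 imply $(**)$, and the ``if'' direction of Theorem~\ref{thm:main} applies.%
\footnote{This also holds if C4 is read as a condition on the atoms of $P$ only.
Suppose that an attribute $A$ of $S$, say a high one, is in an equality join of $P^+$.
Give each class $H_j$ the value $h+2j$, and then add $1$ to the attributes of $S$ in $[A]$.
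This falsifies the join, and hence an atom of $P$.
That atom can only be an equality join on one of these unbounded attributes of $S$.
So C3 to C5 still imply $(*)$.}

(b) By Theorem~\ref{thm:main}, it remains to derive $(**)$ from $(*)$.
Let $A$ violate $(**)$.
As there are no finite streams, $A$ is high or low, say high.
If $A$ occurs in $L$ or in an equality join, it is critical.
Otherwise it has a non-redundant inequality join with some $B$.
If $B$ were not high, then $P^+$ would contain $B<z$ or $B=z$ for a constant $z$.
By M4 it would also contain $z<A$, so the join would be $B<A$ and would be redundant.
Hence $B$ is high and $A$ is critical.
In every case $(*)$ fails. \qed

\end{document}
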